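# Jacobi-Style Iteration with Designed Utilities Attains the Optimal Feasible-Query Ratio for Every Regular Class of Monotone Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of $I$ agents, each with $K$ actions, maximizes a monotone objective that can be queried on feasible profiles, where each agent takes at most one action. We ask how much is lost, relative to the best centralized algorithm using such queries, when the agents play a game and update simultaneously. For every *regular* class of objectives, nothing is lost in the worst-case ratio. A class is regular if it is a convex cone that is stable under relabeling, copying of actions and certain nearly linear perturbations. Submodular, $k$-submodular and weakly submodular monotone functions are examples. For each regular class there is a single utility rule, valid for all $I$ and $K$, whose equilibria achieve a fraction $\alpha$ of the optimum. A Jacobi-style iteration with one sample per agent and bounded delays achieves $\alpha-\varepsilon$ in expectation in polynomially many rounds. For large $I$ and $K$, every algorithm that achieves $\alpha+\varepsilon$ needs $K^{\Omega(I)}$ feasible queries. If no agent may be idle in a query, the same conclusion holds for the undesigned iteration and its own price of anarchy.

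## I. Introduction

Consider $I$ agents with disjoint finite action sets $\mathcal A_1,\dots,\mathcal A_I$ and a common monotone objective $F$. Their task is

$$
\text{maximize } F(a_1,\dots,a_I)\quad\text{subject to } a_i\in\mathcal A_i,\ i=1,\dots,I. \tag{P}
$$

The objective is a black box. It can be evaluated on any profile in which each agent takes one action or stays idle.

For submodular $F$, Du, Qian, Claudel and Sun [1] proposed a Jacobi-style method. Each agent keeps a distribution over its actions, broadcasts samples from it, and takes projected stochastic gradient steps using the possibly delayed samples of the others. The target is an equilibrium of the game in which every agent's utility is $F$. Such an equilibrium has at least half of the optimal value [1], [2]. Their paper takes $1/2$ as the general benchmark and leaves open the complexity of the method relative to exhaustive search. Both points lead to one question: can a simple simultaneous iteration match every efficient centralized algorithm?

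For particular objectives, better equilibria are obtained by changing the utilities [3], [4]. Gairing [5] reached the optimal ratio $1-1/e$ for covering games in this way. Filmus and Ward [6] reached it for submodular functions by local search on a modified potential, and gradient versions appear in [7], [8]. Curvature is treated in [9]. Paccagnan and Gairing [10] proved that taxes in congestion games match the threshold of NP-hardness. In each case the design and the matching hardness result are specific to one family of objectives.

On the hardness side, the closest general result is Vondrák's symmetry gap theorem [11]. It turns a symmetric submodular instance into a query lower bound, but supplies no matching algorithm. The recent paper [12] determines the optimal ratio for a two-parameter family of monotone functions with bounded curvature when only matroid bases may be queried. A model for a general answer is Raghavendra's theorem [13]: under the Unique Games Conjecture, one semidefinite program is optimal for every constraint satisfaction problem.

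We prove an unconditional theorem of this kind for (P). For every regular class of monotone objectives (Assumption 1), the following four numbers are equal:

1. the best price of anarchy among utility rules of semivalue type;
2. the worst ratio among two-action instances that satisfy one polynomial identity;
3. the ratio approached in polynomially many rounds by a Jacobi-style iteration, with the best rule and bounded delays;
4. the supremum of the ratios achievable with polynomially many feasible queries.

Exceeding this number by a constant requires a fixed power of the cost $K^I$ of exhaustive search. When queries must be complete profiles, the iteration of [1] is itself optimal for every regular class. All ratios are worst cases over $I$ and $K$. We make no optimality claim for a fixed small $K$, or against algorithms that query infeasible sets.

Section II defines the classes and identifies the best utility rule. Section III gives the iteration, and Section IV gives the lower bound and an extension to matroids. Section V works out examples, and Section VI concludes. The proofs are in the Appendix.

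## II. Problem Statement

Let $E=\bigcup_i\mathcal A_i$. An *objective* is a monotone function $F:2^E\to\mathbb R_+$ with $F(\emptyset)=0$. We write $F(a\mid S)=F(S+a)-F(S)$. A *partial profile* contains at most one action of each agent, and a *complete profile* contains exactly one. For a complete profile $A$ and a set $J$ of agents, $A_J$ is the set of actions taken by $J$. The optimal value of (P) is $F^\star$.

An objective is *submodular* if $F(a\mid S+b)\le F(a\mid S)$ for all $S$ and all distinct $a,b\notin S$. It is *orthant submodular* if this holds whenever $S+a+b$ is a partial profile. For monotone functions the latter is the same as $k$-submodularity [14].

Algorithms query partial profiles only. A function given only on partial profiles is regarded as an objective by assigning to each set the largest value of a partial profile inside it.

**Assumption 1 (Regular class).** The class $\mathcal C$ of objectives, with arbitrary numbers of agents and actions, satisfies the following.

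- **(A.1)** It contains the zero objective on any action sets, and it is closed under nonnegative linear combinations.
- **(A.2)** It is closed under renaming agents and actions, and under adding agents whose actions have no effect.
- **(A.3)** For $F\in\mathcal C$ and any maps $\pi_i:\mathcal B_i\to\mathcal A_i\cup\{\emptyset\}$, some member of $\mathcal C$ with action sets $\mathcal B_i$ agrees with $F\circ\pi$ on partial profiles.
- **(A.4)** There is $\eta>0$ with the following property. Let $F\in\mathcal C$, and let $N$ be an objective whose gains $N(a\mid S)$, $a\notin S$, all lie in $[b,(1+\eta)b]$ for some $b>0$. Then $F+N\in\mathcal C$, provided that $F+N$ is submodular if all members of $\mathcal C$ are, and orthant submodular if all members of $\mathcal C$ are.

Condition (A.4) admits either form of diminishing returns, together with any linear inequalities among marginal gains that the cardinality function satisfies with uniform slack. Throughout, $L=7+9/\eta$. For a polynomial $q$, let $\|q\|$ be the maximum of $|q|$, $|q'|$ and $|q''|$ on $[0,1]$.

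**Definition 1.** A *design* is a linear functional $\Lambda$ on real polynomials in $z$. It gives agent $i$ the utility

$$
U_i(a;A_{-i})=\sum_{J\not\ni i}\Lambda\big(z^{|J|}(1-z)^{I-1-|J|}\big)\,F(a\mid A_J). \tag{1}
$$

An *equilibrium* is a complete profile in which every agent maximizes its utility. The *price of anarchy* $\rho(\Lambda)$ is the infimum of $F(A)/F^\star$ over $F\in\mathcal C$ with $F^\star>0$ and over equilibria $A$.

These utilities are the semivalues of [15], with signed weights allowed. The design $\Lambda_0(q)=q(1)$ gives the game of [1], and $\Lambda(q)=\int_0^1q$ gives the Shapley value. Equilibria exist because

$$
\Phi(A)=\sum_{J\neq\emptyset}\Lambda\big(z^{|J|-1}(1-z)^{I-|J|}\big)F(A_J) \tag{2}
$$

is an exact potential.

**Definition 2.** A *test instance* is a member $F$ of $\mathcal C$ in which each agent has two labeled actions $a_i$ and $o_i$, forming profiles $A$ and $O$. Its *gain polynomial* is

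$$
\Delta_F(z)=\sum_i\mathbb E\big[F(A_{J\setminus i}+o_i)-F(A_{J\setminus i}+a_i)\big], \tag{3}
$$

where $J$ contains each agent independently with probability $z$. Taking infima over test instances with $F(O)>0$, define

$$
\alpha=\inf_{\Delta_F\equiv0}\frac{F(A)}{F(O)},\qquad \alpha_0=\inf_{\Delta_F(1)=0}\frac{F(A)}{F(O)}. \tag{4}
$$

The function $|S|$ belongs to $\mathcal C$ by (A.4), so $0\le\alpha_0\le\alpha\le1$.

**Proposition 1.** Let $\mathcal C$ satisfy Assumption 1.

(i) There is a design $\Lambda^\star$, depending only on $\mathcal C$ and satisfying $|\Lambda^\star(q)|\le2L\|q\|$, such that for every $F\in\mathcal C$ and all complete profiles $A,O$,

$$
F(A)+\sum_i\big[U_i(o_i;A_{-i})-U_i(a_i;A_{-i})\big]\ \ge\ \alpha F(O). \tag{5}
$$

Moreover, $\max_\Lambda\rho(\Lambda)=\rho(\Lambda^\star)=\alpha$.

(ii) For some $\ell\in[0,1]$, the design $\ell\Lambda_0$ satisfies (5) with $\alpha_0$ in place of $\alpha$. Moreover, $\rho(\Lambda_0)=\alpha_0$.

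*Proof:* See Appendix A.

Inequality (5) is a smoothness condition in the spirit of [16]. Because it is linear, it can be averaged along a trajectory, and the agents need not reach an equilibrium.

## III. Jacobi-Style Iteration with Designed Utilities

### A. Sampling the Utilities

Let $|\mathcal A_i|=K$ for all $i$. For a design $\Lambda$, put

$$
\lambda_n=\binom{I-1}{n}\Lambda\big(z^n(1-z)^{I-1-n}\big),\qquad W=\sum_{n=0}^{I-1}|\lambda_n|.
$$

We may assume $W>0$, since otherwise (5) already gives the desired bound for every profile. The number $W$ is the value of $\Lambda$ on a Bernstein polynomial of degree $I-1$ with coefficients in $[-1,1]$. That polynomial has norm at most $4I^2$, so $W\le8LI^2$ for $\Lambda^\star$.

Given actions $\hat A_{-i}$ received from the others, agent $i$ draws $n$ with probability $|\lambda_n|/W$. It then draws a uniformly random set $J$ of $n$ other agents, and computes

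$$
\hat g_i(a)=\operatorname{sign}(\lambda_n)\,F(\hat A_J+a),\qquad a\in\mathcal A_i. \tag{6}
$$

The mean of $W\hat g_i(a)$ is $U_i(a;\hat A_{-i})$ plus a term that does not depend on $a$. Thus a design is implemented by ignoring a random part of the received messages and possibly changing a sign.

### B. The Iteration with Communication Delays

Messages from agent $j$ reach agent $i$ after a fixed delay $\tau_{ij}\le D$. Until the first message arrives, an arbitrary action of $j$ is used. Let $\Pi$ denote Euclidean projection onto the probability simplex.

> **Algorithm 1.** Each agent $i$ starts from any distribution $\mathbf p_i^0$ on $\mathcal A_i$. In round $k=0,1,\dots$, all agents do the following simultaneously.
>
> (S.1) Draw one action $a_i^k\sim\mathbf p_i^k$ and broadcast it.
>
> (S.2) Compute $\hat g_i^k$ by (6) from the received actions $a_j^{k-\tau_{ij}}$.
>
> (S.3) Set $\mathbf p_i^{k+1}=\Pi(\mathbf p_i^k+\gamma\hat g_i^k)$.

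For $\Lambda_0$ we have $W=1$, and no message is ignored. Algorithm 1 is then the delayed iteration of [1] with sample size one, and it queries only complete profiles. Write $A^k=(a_1^k,\dots,a_I^k)$.

**Theorem 1.** Let $\mathcal C$ satisfy Assumption 1, let $F\in\mathcal C$, and let $B>0$ be an upper bound on $F^\star$. With the design $\Lambda^\star$ and step size $\gamma=1/\big(B\sqrt{KT(1+ID)}\big)$,

$$
\frac1T\sum_{k=0}^{T-1}\mathbb E\,F(A^k)\ \ge\ \alpha F^\star-2WIB\sqrt{\frac{K(1+ID)}{T}}. \tag{7}
$$

With the design $\Lambda_0$, the same bound holds with $\alpha_0$ in place of $\alpha$.

*Proof:* See Appendix B.

**Remark 1.** The guarantee can be made multiplicative. Suppose $\alpha>0$, and let $V\le F^\star$ be the best value among one complete profile and its unilateral deviations. By (5) and monotonicity, $B=(1+IW)V/\alpha$ is an upper bound on $F^\star$. The error in (7) is then at most $\varepsilon F^\star$ for some $T$ polynomial in $I,K,D$ and $1/\varepsilon$. Every agent knows $A^k$ by round $k+D$, so all agents can adopt the best of the first $T$ profiles. The same argument applies to $\Lambda_0$ and $\alpha_0$.

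**Remark 2.** The design $\Lambda^\star$ comes from the Hahn–Banach theorem, so for an abstract class we claim only its existence. It is fixed before the objective is seen. Section V gives explicit designs in two cases.

## IV. A Matching Bound for Centralized Algorithms

We now consider adaptive randomized algorithms that know all action sets, receive exact values, and have unlimited computation. Each outputs a complete profile.

**Theorem 2.** Let $\mathcal C$ satisfy Assumption 1 and let $\varepsilon>0$. There are $\delta_0>0$, $I_0$ and $K_0$ such that the following hold for all $I\ge I_0$ and $K\ge K_0$.

(i) Every algorithm that queries at most $K^{\delta_0I}$ partial profiles has expected value at most $(\alpha+\varepsilon)F^\star$ on some $F\in\mathcal C$ with $I$ agents, $K$ actions per agent and $F^\star>0$.

(ii) If the algorithm queries only complete profiles, the same holds with $\alpha_0$ in place of $\alpha$.

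*Proof:* See Appendix C.

Proposition 1 and Theorems 1 and 2 give the four-way equality stated in Section I. The threshold is unchanged under general matroid constraints, although the algorithm is then a centralized local search.

**Corollary 1.** Let $\mathcal C$ satisfy Assumption 1, and suppose membership in $\mathcal C$ does not depend on how $E$ is divided among agents. For $F\in\mathcal C$ and any matroid on $E$, ratio $\alpha-\varepsilon$ is achievable in expectation with polynomially many value queries to independent sets. For fixed $\varepsilon>0$, no such algorithm achieves $\alpha+\varepsilon$ on all instances.

*Proof:* See Appendix D.

**Remark 3.** Condition (A.4) cannot be dropped. Consider submodular objectives that are sums of terms involving at most two agents each. They satisfy (A.1)–(A.3), and $O(I^2K^2)$ queries determine all their values on partial profiles. Yet the random-item instance of Appendix E with $m=2$ shows that every design has price of anarchy at most $3/4$.

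## V. Examples

The results above reduce both the algorithm and the lower bound to evaluating (4). Fix $c\in(0,1]$ and $\theta\in(0,1)$, and consider three classes.

- $\mathcal S_c$ consists of the submodular objectives with $F(a\mid S)\ge(1-c)F(a)$ for all $a\notin S$.
- $\mathcal O_c$ consists of the orthant submodular objectives that satisfy this inequality whenever $S+a$ is a partial profile.
- $\mathcal W_\theta$ consists of the weakly submodular objectives, for which $\sum_{a\in R}F(a\mid S)\ge\theta\,[F(S\cup R)-F(S)]$ for all disjoint $R,S$.

The choice $c=1$ imposes no curvature restriction.

**Proposition 2.** These classes satisfy Assumption 1. The first two have the following thresholds.

| Class | $\alpha_0$ (complete profiles) | $\alpha$ (partial profiles) |
|---|---|---|
| $\mathcal S_c$ | $1/(1+c)$ | $1-c/e$ |
| $\mathcal O_c$ | $1-c$ | $1-c/2$ |

For $\mathcal W_\theta$,

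$$
\alpha\ \ge\ 1-\Big(\frac{\theta}{2-\theta}\Big)^{\theta^2/(2-2\theta)}\ \ge\ 1-e^{-\theta^2}. \tag{8}
$$

*Proof:* See Appendix E.

The first row recovers known constants [2], [9]; see [12] for lower bounds with base queries. The value $\alpha=1/2$ for $\mathcal O_1$ is also known [14], [17], and its refinement for each fixed $K$ is settled in [17], [18]. We have not found the other values of the second row in the literature.

By Corollary 1, the bound (8) applies under every matroid constraint. It exceeds the guarantee $(1+1/\theta)^{-2}$ of [19] for every $\theta$, and it tends to $1-1/e$ as $\theta\to1$. It does not need the additional upper submodularity ratio used in [20]. We do not know whether (8) is tight.

**Remark 4.** The table explains the benchmark $1/2$ of [1]. On $\mathcal S_1$ it is optimal for complete-profile queries, while the design $\int_0^1e^{z-1}q(z)\,dz$ of [6], [7] gives $1-1/e$. The proof of the equilibrium bound in [1] evaluates $F$ on the union of two profiles, and this step is essential. If diminishing returns are assumed only on partial profiles, undesigned equilibria have no constant guarantee. The Shapley design then restores $1/2$, which is optimal.

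## VI. Conclusion

For every regular class of monotone objectives, a suitable utility rule lets a simultaneous iteration with one sample per agent match the worst-case ratio of all centralized algorithms that make polynomially many feasible queries. The reason is that the instances limiting all utility rules at once can be hidden from every such algorithm. Corresponding theorems for a fixed number of actions, for infeasible queries and for non-monotone objectives are not addressed here.

## Appendix

Throughout, $\psi(u)=Lu-u^2/2$. On $[0,2]$ we have $L-2\le\psi'\le L$ and $\psi''=-1$.

### A. Proof of Proposition 1

Adding agents with no effect does not change the triple $(F(A),F(O),\Delta_F)$ of a test instance. Hence test instances of different sizes can be padded and added, and their triples form a convex cone.

**Lemma 1.** For every polynomial $q$ there is a test instance $N$ with $\Delta_N=q$ and $N(A)\le2L\|q\|$.

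*Proof:* For $q=0$ take $N=0$. Otherwise write $q=\sum_kc_kz^k$ and put $\beta=2\|q\|$. For $m>\deg q$, let

$$
q_m(x)=\sum_kc_k\frac{(mx)_k}{(m-1)_k},
$$

where $(u)_k$ is the falling factorial. The coefficients of $q_m$ converge to those of $q$, so we can fix $m$ with $\|q_m\|\le\beta$.

Take $m$ agents. For a set $S$, let $x=|S\cap A|/m$ and $t=|S\cap O|/m$, and define

$$
N(S)=t\,q_m(x)+\beta\psi(x+t).
$$

On $[0,1]^2$, the first partial derivatives of the right side lie in $[(L-3)\beta,(L+1)\beta]$, and all its second partial derivatives are nonpositive. Thus $N$ is a submodular objective. Since $(L+1)/(L-3)\le1+\eta$, condition (A.4) with $F=0$ gives $N\in\mathcal C$.

We have $N(A)=\beta\psi(1)\le L\beta$. If $X$ is binomial with parameters $m-1$ and $z$, then $\mathbb E(X)_k=(m-1)_kz^k$. Therefore $\Delta_N(z)=\mathbb E\,q_m(X/m)=q(z)$. ∎

Let $F$ be a test instance, and apply Lemma 1 with $q=-\Delta_F$. The sum $F+N$ has zero gain polynomial. By (4) and $N(O)\ge0$,

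$$
F(A)-\alpha F(O)+2L\|\Delta_F\|\ge0. \tag{9}
$$

Define, with the infimum over all test instances,

$$
\sigma(q)=\inf_F\big\{F(A)-\alpha F(O)+2L\|q+\Delta_F\|\big\}.
$$

Taking $F=0$ gives $\sigma(q)\le2L\|q\|$, and (9) gives $\sigma(q)\ge-2L\|q\|$. Because the triples form a convex cone, $\sigma$ is sublinear. By the Hahn–Banach theorem there is a linear functional $\Lambda^\star\le\sigma$. It satisfies $|\Lambda^\star(q)|\le2L\|q\|$ and

$$
-\Lambda^\star(\Delta_F)\le\sigma(-\Delta_F)\le F(A)-\alpha F(O).
$$

By (1) and (3), the sum in (5) equals $\Lambda^\star(\Delta_F)$. This proves (5) for test instances. For general $F,A,O$, condition (A.3) supplies a test instance with the same values on all partial profiles involved, even if $a_i=o_i$ for some $i$. So (5) holds in general.

At an equilibrium the sum in (5) is nonpositive, so $\rho(\Lambda^\star)\ge\alpha$. Conversely, take a test instance with $\Delta_F\equiv0$ and average it over all permutations of the agents. Its triple is unchanged. The summands of (3) are now equal, so each vanishes. Thus $A$ is an equilibrium under every design, and $\rho(\Lambda)\le\alpha$ for all $\Lambda$. This proves (i).

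For (ii), apply (A.3) to the one-agent objective $|S|$, sending one of the two actions to $\emptyset$. This gives test instances with triples $(1,0,-1)$ and $(0,1,1)$. Adding a multiple of one of them cancels $\Delta_F(1)$, so

$$
F(A)-\alpha_0F(O)+\max\{\Delta_F(1),0\}\ge0.
$$

Repeat the Hahn–Banach argument with the sublinear functional $\max\{q(1),0\}$ in place of $2L\|q\|$. The resulting linear functional is at most $\max\{q(1),0\}$, so it equals $\ell\,q(1)$ for some $\ell\in[0,1]$. This gives the inequality and $\rho(\Lambda_0)\ge\alpha_0$. Averaging over permutations gives $\rho(\Lambda_0)\le\alpha_0$ as before. ∎

### B. Proof of Theorem 1

Let $O$ be optimal, and let $\mathbf v_i$ be the simplex vertex corresponding to $o_i$. We use the standard regret argument [21]. Projection is nonexpansive and $\|\hat g_i^k\|_2^2\le KB^2$, so

$$
\|\mathbf p_i^{k+1}-\mathbf v_i\|_2^2\le\|\mathbf p_i^k-\mathbf v_i\|_2^2-2\gamma\langle\hat g_i^k,\mathbf v_i-\mathbf p_i^k\rangle+\gamma^2KB^2.
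$$

The simplex has squared diameter at most $2$. Summing gives

$$
\sum_{k=D}^{D+T-1}\langle\hat g_i^k,\mathbf v_i-\mathbf p_i^k\rangle\le\frac1\gamma+\frac{\gamma KB^2T}{2}. \tag{10}
$$

For $P=(\mathbf p_j)_j$, let $\Gamma_i(P)$ be the mean of $\langle\hat g_i,\mathbf v_i-\mathbf p_i\rangle$ when the received actions are independent samples from $P$.

Fix $k\ge D$ and condition on the history up to the computation of $P^{k-D}$. During the next $D$ rounds, each distribution moves by at most $\gamma KBD$ in $\ell_1$ norm. Replacing $\mathbf p_i^k$ by $\mathbf p_i^{k-D}$ therefore changes the inner product in (10) by at most $\gamma KB^2D$.

Next, couple each draw $a_j^t$ with $k-D\le t\le k$ maximally to a draw whose conditional law, given the past, is $\mathbf p_j^{k-D}$. Do this independently across agents. The new draws are conditionally independent, and each differs from the original with probability at most $\gamma KBD/2$. The inner product always lies in $[-B,B]$, because the entries of $\hat g_i^k$ have a common sign. Replacing the $I-1$ received actions by the new draws thus changes its mean by at most $(I-1)\gamma KB^2D$. Hence

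$$
\mathbb E\,\Gamma_i(P^{k-D})\le\mathbb E\langle\hat g_i^k,\mathbf v_i-\mathbf p_i^k\rangle+\gamma IKB^2D.
$$

Combining this with (10) and the choice of $\gamma$,

$$
\frac1T\sum_{k=0}^{T-1}\sum_i\mathbb E\,\Gamma_i(P^k)\le\frac{I}{\gamma T}+\gamma IKB^2(1+ID)=2IB\sqrt{\frac{K(1+ID)}T}.
$$

Taking expectations in (5) with $A=A^k$ gives $\mathbb EF(A^k)\ge\alpha F^\star-W\sum_i\mathbb E\,\Gamma_i(P^k)$. This proves (7). For $\Lambda_0$, use Proposition 1(ii), which multiplies the same nonnegative error bound by $\ell\le1$. ∎

### C. Proof of Theorem 2

We enlarge a test instance, make it exactly insensitive to a small fraction of the actions $o_i$, and then hide these actions. This plan follows [11]. The difference is that we have only a condition on $\Delta_F$ in place of a symmetry, and the modified function must remain in $\mathcal C$.

For (i), choose a test instance $F$ with $m$ agents such that $\Delta_F\equiv0$, $F(O)=1$ and $F(A)\le\alpha+\varepsilon/3$. For (ii), require only $\Delta_F(1)=0$, and read $\alpha_0$ for $\alpha$ throughout.

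Let $\Omega=\{(s,y,w):y,w\ge0,\ y+w\le s\le1\}$. Let $\varphi(s,y,w)$ be the mean of $F$ when each agent independently holds $\emptyset$, $\{a_i\}$, $\{o_i\}$ or $\{a_i,o_i\}$, with probabilities $1-s$, $s-y-w$, $y$ and $w$. This is a polynomial. Put $h(s)=\varphi(s,0,0)$. Then

$$
h(s)\le F(A),\qquad \partial_y\varphi(s,0,0)=\Delta_F(s).
$$

The four ways of adding an action correspond to four directions.

| Change of state | Direction |
|---|---|
| $\emptyset\to\{a\}$ | $d_1=(1,0,0)$ |
| $\emptyset\to\{o\}$ | $d_2=(1,1,0)$ |
| $\{a\}\to\{a,o\}$ | $d_3=(0,0,1)$ |
| $\{o\}\to\{a,o\}$ | $d_4=(0,-1,1)$ |

Call a pair $d,d'$ of these directions *constrained* at a point of $\Omega$ in either of two cases:

- all members of $\mathcal C$ are submodular;
- all members of $\mathcal C$ are orthant submodular, $w=0$, and $d,d'\in\{d_1,d_2\}$.

The derivative $\partial_d\partial_{d'}\varphi$ is a sum, over ordered pairs of distinct agents, of expected second differences of $F$. It is therefore nonpositive for constrained pairs. If $F$ is submodular, we also have $\partial_{d_3}\varphi\le\partial_{d_2}\varphi$.

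**Lemma 2.** For every $\beta>0$ there are $\delta\in(0,1)$ and a smooth function $\Xi$ on $\Omega$, vanishing at the origin, such that:

(a) $|\partial_d\Xi|\le\beta$ for each of the four directions;

(b) $\partial_d\partial_{d'}(\varphi+\Xi)\le\beta$ for constrained pairs;

(c) $(\varphi+\Xi)(s,y,0)=h(s)$ whenever $y\le\delta$, for all $s$ in case (i) and for $s=1$ in case (ii).

*Proof:* Fix a smooth nonincreasing function $\omega$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define $\mu_\delta$ by $\mu_\delta(0)=\mu_\delta'(0)=0$ and $\mu_\delta''(u)=2\omega(u/\delta)$. Then $\mu_\delta(u)=u^2$ on $[0,\delta]$, and both $\mu_\delta$ and $\mu_\delta'$ take values in $[0,4\delta]$ on $[0,1]$. Implied constants below depend only on $F$ and $\omega$.

*Case (i).* Since $\Delta_F\equiv0$, there are polynomials $r,R$ with

$$
\varphi(s,y,0)=h(s)+r(s)y^2+R(s,y)y^3.
$$

Let $\nu=\max_{[0,1]}|r|$. For $0<\tau\le1/2$, put $\delta=\tau^3$ and

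$$
\Xi=-\nu\mu_{3\tau}(y+w)-2\nu\mu_{3\tau}(w)+(\nu-r(s))\,\omega(w/\tau)\,\mu_\delta(y)-\omega(y/\delta)R(s,y)y^3.
$$

For $w=0$ and $y\le\delta$ this equals $-ry^2-Ry^3$, which proves (c).

The first two terms have gradients $O(\tau)$. The first and second partial derivatives of the last term are $O(\delta)$. Those of the third term are $O(\delta/\tau^2)=O(\tau)$, except for its second derivative in $y$, which is

$$
\kappa=(\nu-r(s))\,\omega(w/\tau)\,\mu_\delta''(y)\in[0,\,2(\nu-r(s))].
$$

Thus $\nabla\Xi=O(\tau)$. Writing $d_y,d_w$ for the components of $d$, we have

$$
\partial_d\partial_{d'}\Xi=-\nu\mu_{3\tau}''(y+w)(d_y+d_w)(d'_y+d'_w)-2\nu\mu''_{3\tau}(w)\,d_wd'_w+\kappa\,d_yd'_y+O(\tau). \tag{11}
$$

The first two terms of (11) are never positive. The third is positive only if $\kappa>0$ and either $d=d'=d_2$ or $d=d'=d_4$. When $\kappa>0$ we have $y<2\delta$ and $w<2\tau$, so both factors $\mu_{3\tau}''$ equal $2$.

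For $d=d'=d_4$, expression (11) is then at most $-4\nu+4\nu+O(\tau)=O(\tau)$.

For $d=d'=d_2$, it is at most $-2r(s)+O(\tau)$. The point is within $O(\tau)$ of $(s,0,0)$, so

$$
\partial_{d_2}^2\varphi=h''(s)+2r(s)+O(\tau).
$$

If the pair is constrained, then $F$ is orthant submodular and $h''\le0$. Hence $\partial_{d_2}^2(\varphi+\Xi)\le O(\tau)$.

In every constrained case, therefore, $\partial_d\partial_{d'}(\varphi+\Xi)\le O(\tau)$. Taking $\tau$ small proves (a) and (b).

*Case (ii).* Write $\varphi(1,y,0)=h(1)+q(y)$, where $q(0)=q'(0)=0$. Let $\nu=\max_{[0,1]}|q''|$. Define a convex function $g$ by

$$
g(0)=g'(0)=0,\qquad g''(u)=\omega(u/\delta)\,(2\nu+q''(u)).
$$

The function $\chi=\mu_\delta'/2$ is nonnegative, nondecreasing and concave, and $\chi(u)=u$ on $[0,\delta]$. Put

$$
\Xi=\nu\,\chi(y+w)\,\chi(1-s+y)-g(y+w).
$$

At $(1,y,0)$ with $y\le\delta$ this equals $-q(y)$, which proves (c). Each direction either increases $y+w$ or decreases $1-s+y$, leaving the other fixed. Hence $\partial_d\partial_{d'}\Xi\le0$ for all pairs, which proves (b). Finally $\nabla\Xi=O(\delta)$, so (a) holds for small $\delta$. ∎

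Fix $\beta=\varepsilon/(3L)$ and take $\delta,\Xi$ from Lemma 2. Now consider $I$ agents with two actions each. For a set $S$, let $s$, $y$ and $w$ be the fractions of agents holding, respectively, at least one action, only $o_i$, and both actions. Define

$$
H(S)=(\varphi+\Xi)(s,y,w)+\beta\psi(s+w)-3\beta w.
$$

**Lemma 3.** For all large $I$, we have $H\in\mathcal C$ and $H(O)\ge1$.

*Proof:* Let $\bar F$ be the average of $F$ over all injections of its $m$ agents into the $I$ agents. By (A.1) and (A.2), $\bar F\in\mathcal C$, and $\bar F(O)=1$.

Under a random injection, each pattern of $m$ states has a probability equal to a product of falling factorials of the four state counts, divided by $(I)_m$. So $\bar F(S)=\varphi_I(s,y,w)$ for a polynomial $\varphi_I$ of degree at most $m$ whose coefficients converge to those of $\varphi$. For large $I$, we thus have $|\partial_d(\varphi-\varphi_I)|\le\beta$ on $\Omega$ in all four directions.

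Adding an action moves $(s,y,w)$ by $d/I$ for one of these directions, and it raises $s+w$ by $1/I$. Therefore $N=H-\bar F$ vanishes at $\emptyset$, and its marginal gains lie in

$$
\big[(L-7)\beta/I,\ (L+2)\beta/I\big].
$$

The endpoints have ratio $1+\eta$. In particular $N\ge0$, so $H(O)\ge1$.

It remains to check the provisos in (A.4). A second difference of $H$ in actions of two distinct agents is $I^{-2}$ times the average of $\partial_d\partial_{d'}(\varphi+\Xi)-\beta$ over a parallelogram in $\Omega$. If the four sets involved are partial profiles, then $w=0$ on this parallelogram and $d,d'\in\{d_1,d_2\}$. By Lemma 2(b), each such difference is nonpositive whenever (A.4) requires it.

If all members of $\mathcal C$ are submodular, we must also consider the two actions of one agent $i$ that is idle in $S$. For large $I$,

$$
I\big[H(o_i\mid S+a_i)-H(o_i\mid S)\big]\le(\partial_{d_3}-\partial_{d_2})\varphi+O(1/I)+2\beta-3\beta\le0.
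$$

Thus (A.4) gives $H=\bar F+N\in\mathcal C$. ∎

Give each agent the action set $\{1,\dots,K\}$, and choose a profile $Z$ uniformly at random. Let $\pi_i$ send $Z_i$ to $o_i$ and every other action to $a_i$. By (A.3), some $F_Z\in\mathcal C$ agrees with $H\circ\pi$ on partial profiles. Its optimum $F^\star\ge1$ does not depend on $Z$.

Call an allowed query *informative* if it agrees with $Z$ on more than $\delta I$ agents. By Lemma 2(c), every other allowed query has the value

$$
h(s)+\beta\psi(s)\le\alpha+2\varepsilon/3, \tag{12}
$$

which depends only on its fraction $s$ of active agents. Let $n=\lceil\delta I\rceil$ and $K\ge(e/\delta)^2$. A fixed query is informative with probability at most

$$
\binom In K^{-n}\le\Big(\frac e{\delta K}\Big)^n\le K^{-\delta I/2}.
$$

Put $\delta_0=\delta/4$. Fix the algorithm's random bits and run it with the answers (12). This produces a list of at most $K^{\delta_0I}$ queries and one output, all independent of $Z$. With probability at least $1-2K^{-\delta I/4}$, none of them is informative. In that event the run on $F_Z$ is identical, and its output satisfies (12).

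For large $I$, the expected value over $Z$ and the random bits is therefore at most

$$
\alpha+2\varepsilon/3+(\varepsilon/3)F^\star\le(\alpha+\varepsilon)F^\star.
$$

Some fixed $Z$ satisfies the same bound. ∎

### D. Proof of Corollary 1

The lower bound is Theorem 2(i), applied to partition matroids.

For the algorithm, assume $\alpha>0$ and let $I$ be the rank. By Brualdi's theorem [22], any two bases can be indexed as $A=(a_i)$ and $O=(o_i)$ so that each $A-a_i+o_i$ is a base and $a_i=o_i$ on their intersection. Divide $E$ into $I$ parts, with $a_i$ and $o_i$ in part $i$. Then (5) becomes

$$
F(A)+\sum_i\big[\Phi(A-a_i+o_i)-\Phi(A)\big]\ge\alpha F(O), \tag{13}
$$

where $\Phi$ is the potential (2) for $\Lambda^\star$. It does not depend on the indexing of the base.

Let $F^\star$ now denote the matroid optimum. Let $V$ be the best value among an initial base and its single exchanges. As in Remark 1, $V\le F^\star\le B:=(1+IW)V/\alpha$. We may assume $V>0$. Also, $|\Phi|\le IWB$ on bases.

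Put $\zeta=\varepsilon V/(8I)$. At each step, estimate the change in $\Phi$ for every feasible exchange to within $\zeta$ by averaging samples of (6). These samples query only independent sets. Make an exchange if its estimate exceeds $2\zeta$, and otherwise stop.

If all estimates are accurate, each exchange raises $\Phi$ by more than $\zeta$. There are then at most $2IWB/\zeta$ exchanges, and we impose this as a cap. At termination every exchange gains at most $3\zeta$, so (13) gives $F(A)\ge(\alpha-\varepsilon/2)F^\star$. By Hoeffding's inequality and a union bound, polynomially many samples make all estimates accurate with probability at least $1-\varepsilon/2$. ∎

### E. Proof of Proposition 2

*Regularity.* Conditions (A.1) and (A.2) are immediate. Condition (A.4) holds with $\eta=c$ for the first two classes and with $\eta=1/\theta-1$ for the third.

For (A.3), the function $S\mapsto F(\pi(S))$ works for $\mathcal O_c$ and $\mathcal W_\theta$. For $\mathcal S_c$, write

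$$
F=G+M,\qquad M(S)=(1-c)\sum_{a\in S}F(a). \tag{14}
$$

Then $G$ is monotone and submodular, and $G(\pi(S))+\sum_{b\in S}M(\pi(b))$ is the required member.

*Lower bounds on $\alpha$.* For a function $G$ with two actions per agent, let $h(z)=\mathbb E\,G(A_J)$ with $J$ as in (3). Then

$$
\sum_i\mathbb E\,G(a_i\mid A_{J\setminus i})=h',\qquad\sum_i\mathbb E\,G(o_i\mid A_{J\setminus i})=h'+\Delta_G. \tag{15}
$$

If $G$ is monotone and submodular, then $G(O)-h\le h'+\Delta_G$. Multiplying by $e^{z-1}$ and integrating gives

$$
G(A)+\int_0^1e^{z-1}\Delta_G(z)\,dz\ge(1-1/e)\,G(O). \tag{16}
$$

If $G$ is monotone and submodular only on partial profiles, we use a continuous form of the hybrid argument of [14]. Let $v(z)=\mathbb E\,G(A_J\cup O_{J^c})$. The derivative $-v'$ sums, over $i$, the expected gain of $o_i$ minus that of $a_i$, given the hybrid profile of the others. Drop the gain of $a_i$, and bound the gain of $o_i$ by $G(o_i\mid A_{J\setminus i})$. This gives $-v'\le h'+\Delta_G$, and hence

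$$
G(A)+\tfrac12\int_0^1\Delta_G(z)\,dz\ge\tfrac12G(O). \tag{17}
$$

Inequalities (16) and (17) justify the designs in Remark 4.

Now let $F$ be a test instance in $\mathcal S_c$ or $\mathcal O_c$ with $\Delta_F\equiv0$, and decompose it by (14). The identity $\Delta_F(0)=0$ gives $M(A)=M(O)$, so $\Delta_G\equiv0$. Also $G(O)\le cF(O)$, because $M(O)\ge(1-c)F(O)$. Since $F(O)-F(A)=G(O)-G(A)$, inequalities (16) and (17) give $\alpha\ge1-c/e$ and $\alpha\ge1-c/2$, respectively.

For $F\in\mathcal W_\theta$ with $\Delta_F\equiv0$, use (15) with $G=F$. Weak submodularity for $R=\{a_i,o_i\}$ gives

$$
F(o_i\mid S+a_i)\le\frac{F(a_i\mid S)+F(o_i\mid S)}{\theta}-F(a_i\mid S).
$$

Apply weak submodularity again with $R=O$, and condition on whether $i\in J$:

$$
\theta\,(F(O)-h)\le\sum_i\mathbb E\,F(o_i\mid A_J)\le(1-z)h'+z(2/\theta-1)h'.
$$

Integrating this differential inequality yields

$$
1-\frac{F(A)}{F(O)}\le\exp\Big(-\int_0^1\frac{\theta\,dz}{1+(2/\theta-2)z}\Big).
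$$

Evaluating the integral gives the first inequality of (8). By Jensen's inequality the integral is at least $\theta^2$, which gives the second.

*Upper bounds on $\alpha$.* For $\mathcal S_c$, take $m$ agents and $m$ items. Let $o_i$ cover item $i$, and let $a_i$ cover an independent uniformly random item. Let $G$ be the expected number of covered items. By symmetry $\Delta_G\equiv0$, and $G(A)/G(O)=1-(1-1/m)^m$.

For $\mathcal O_c$, take two agents. Let $G(O)=2$, and let $G=1$ on every other nonempty partial profile. This function is orthant submodular, and $\Delta_G\equiv0$.

In both cases all singletons have value $1$, so $cG+(1-c)|S|$ belongs to the class. Its ratio tends to $1-c/e$ in the first case and equals $1-c/2$ in the second.

*Lower bounds on $\alpha_0$.* If $\Delta_F(1)=0$, then in both classes

$$
Y:=\sum_iF(o_i\mid A_{-i})=\sum_iF(a_i\mid A_{-i})\le F(A).
$$

In $\mathcal S_c$ we have $F(O)+(1-c)Y\le F(A\cup O)\le F(A)+Y$. Hence $F(O)\le(1+c)F(A)$. In $\mathcal O_c$ we have $(1-c)F(O)\le(1-c)\sum_iF(o_i)\le Y\le F(A)$.

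*Upper bounds on $\alpha_0$.* For $\mathcal S_c$, take two agents and two shared items of weight $c$. Action $a_i$ covers shared item $i$ and a private item of weight $1-c$. Action $o_i$ covers shared item $3-i$ and a private item of weight $1$. The covered weight belongs to $\mathcal S_c$, and it has $\Delta_F(1)=0$, $F(A)=2$ and $F(O)=2+2c$.

For $\mathcal O_c$, take $m$ agents and put $b_n=1+\sum_{j=1}^{m-1-n}1/j$. On a partial profile with $n$ actions from $A$ and $t$ from $O$, let $G=n+t\,b_n$. The gain of an action from $O$ is $b_n$. The gain of an action from $A$ is $1-t/(m-1-n)$, read as $1$ when $t=0$. Both gains are nonnegative and nonincreasing in $n$ and $t$. Moreover, $\Delta_G(1)=0$, $G(A)=m$ and $G(O)=mb_0$.

The function $cG/b_0+(1-c)|S|$ therefore belongs to $\mathcal O_c$. Its ratio is $1-c+c/b_0$, which tends to $1-c$ as $m\to\infty$. ∎

## References

[1] B. Du, K. Qian, C. Claudel, and D. Sun, "Jacobi-style iteration for distributed submodular maximization," arXiv:2010.14082, 2020.

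[2] A. Vetta, "Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions," *FOCS*, 2002.

[3] J. R. Marden and A. Wierman, "Distributed welfare games," *Oper. Res.*, 2013.

[4] D. Paccagnan, R. Chandan, and J. R. Marden, "Utility design for distributed resource allocation, Part I," *IEEE Trans. Autom. Control*, 2020.

[5] M. Gairing, "Covering games: Approximation through non-cooperation," *WINE*, 2009.

[6] Y. Filmus and J. Ward, "Monotone submodular maximization over a matroid via non-oblivious local search," *SIAM J. Comput.*, 2014.

[7] Q. Zhang, Z. Deng, Z. Chen, H. Hu, and Y. Yang, "Stochastic continuous submodular maximization: Boosting via non-oblivious function," *ICML*, 2022.

[8] Z. Wan, J. Zhang, W. Chen, X. Sun, and Z. Zhang, "Bandit multi-linear DR-submodular maximization and its applications on adversarial submodular bandits," *ICML*, 2023.

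[9] M. Sviridenko, J. Vondrák, and J. Ward, "Optimal approximation for submodular and supermodular optimization with bounded curvature," *Math. Oper. Res.*, 2017.

[10] D. Paccagnan and M. Gairing, "In congestion games, taxes achieve optimal approximation," *EC*, 2021.

[11] J. Vondrák, "Symmetry and approximability of submodular maximization problems," *SIAM J. Comput.*, 2013.

[12] "The origin matters: Optimal approximation for monotone submodular maximization with feasible queries," arXiv:2612.41940.

[13] P. Raghavendra, "Optimal algorithms and inapproximability results for every CSP?," *STOC*, 2008.

[14] J. Ward and S. Živný, "Maximizing $k$-submodular functions and beyond," *ACM Trans. Algorithms*, 2016.

[15] P. Dubey, A. Neyman, and R. J. Weber, "Value theory without efficiency," *Math. Oper. Res.*, 1981.

[16] T. Roughgarden, "Intrinsic robustness of the price of anarchy," *J. ACM*, 2015.

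[17] S. Iwata, S. Tanigawa, and Y. Yoshida, "Improved approximation algorithms for $k$-submodular function maximization," *SODA*, 2016.

[18] S. Chen, "A tight oracle threshold for $k$-submodular maximization," arXiv:2610.26677, 2026.

[19] L. Chen, M. Feldman, and A. Karbasi, "Weakly submodular maximization beyond cardinality constraints: Does randomization help greedy?," *ICML*, 2018.

[20] T. Thiery and J. Ward, "Two-sided weak submodularity for matroid constrained optimization and regression," *COLT*, 2022.

[21] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," *ICML*, 2003.

[22] R. A. Brualdi, "Comments on bases in dependence structures," *Bull. Austral. Math. Soc.*, 1969.
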